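# Shared and Coordinate-Specific Random Features for Stochastic Control: The Cost of Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random feature policy with several outputs can give every output the same features or draw separate features for each. These two architectures have equally many trainable parameters and the same expected regression error. We ask whether they remain equivalent in closed loop, and we answer this for an unstable linear–quadratic problem of dimension $d$ and time step $h$, in the limit of small noise and long horizon. With shared ReLU features, the optimal cost becomes finite at width $N\sim2d$. With coordinate-specific features it becomes finite at $N\sim\log_2d$, and above this threshold its logarithm is, up to constant factors,
$$\log d+\sqrt{d/N}+\frac{d}{N\log(1/h)}.$$
For $h\le1/d$, polynomial cost is therefore reached at width of order $d/\log^2d$, where the features capture a vanishing fraction of the optimal feedback. No rotation-invariant linear parameterization with as many parameters improves the order of the exponent.

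## 1 Introduction

Random feature neural networks (RFNNs) give a simple parameterization of feedback policies, since the hidden layer is sampled and only a linear readout is optimized. For vector-valued actions, He, Filipović and Gonon [13] consider two versions. In the *shared* architecture, all action coordinates read the same $N$ features. In the *coordinate-specific* architecture, each coordinate has its own $N$ features. Their error bounds hold for both, and they leave the choice to the application.

Regression cannot decide between the two. If the loss is a sum over output coordinates, each coordinate sees a dictionary with the same law, and the optimal expected errors coincide. In control, the coordinates interact through the state. What one actuator does changes what the others observe.

This paper asks how wide each architecture must be to hold an unstable system near its equilibrium, and what a narrow policy pays for doing so. We take the dynamics
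$$X_{t+1}=X_t+h(X_t+\alpha_t)+\varepsilon\sqrt h\,\eta_t\in\mathbb R^d$$
with running cost $|X_t|^2+|\alpha_t|^2$. Let $J_N^{\rm sh}$ and $J_N^{\rm cs}$ be the optimal normalized costs of the two architectures, in the small-noise and long-horizon limit. The shared cost is infinite below width $2d$, to first order. The coordinate-specific cost is finite from width $\log_2d$ on, and with high probability
$$
\log J_N^{\rm cs}\asymp\Lambda(N,h):=\log d+\sqrt{\frac dN}+\frac{d}{N\log(1/h)}. \tag{1.1}
$$

Both sides of (1.1) are governed by the number $\ell$ of logarithmic time scales in the closed loop, which the time step limits to $O(\log(1/h))$.

For the lower bound, we show that a rotation-invariant random gain with $\ell$ scales is stable with probability at most about $\exp(-cd^2/\ell)$. A class with $dN$ parameters offers only $V^{O(dN)}$ essentially different candidates for cost $V$.

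For the upper bound, the policy spreads the spectrum over $\ell$ scales, at cost $e^{O(\ell)}$. It also amplifies about $N$ state coordinates so strongly that every actuator can read them. Feedback from these coordinates then stabilizes the system at cost $e^{O(d/(N\ell))}$. Optimizing over $\ell$ gives (1.1).

The separation does not rely on the drift having a repeated eigenvalue. For every drift matrix within distance $1/2$ of the identity and sufficiently small steps, the shared cost is at least exponential in $d/N$, while the coordinate-specific cost is at most $d^{O(1)}e^{O(\sqrt{d/N})}$.

Our results concern the population optimum over date-independent policies. We do not address training, and the constants in the two bounds of (1.1) do not match.

## 2 Related Work

**Random features and control.** Approximation rates for random ReLU networks are proved in [11], and vector-valued models are treated in [14]. The analysis in [13] passes from uniform approximation of a benchmark policy to the control objective. It needs enough features to approximate that policy. We work mainly at widths $N=o(d)$, where even a linear benchmark cannot be approximated.

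**Static and decentralized feedback.** Fisher and Fuller [10] showed that a matrix with nonzero leading principal minors can be made stable by a diagonal scaling. Generic pole assignment with few parameters is known for static output feedback [18] and for decentralized feedback [17]. These are existence results and do not determine the optimal cost. The use of the plant to carry information between controllers goes back to Witsenhausen [19] and appears in the construction of Corfmat and Morse [7]. Our amplified coordinates are a quantitative use of that idea. We know of no earlier matching cost bounds for decentralized feedback from random measurements.

**Control energy and Krylov matrices.** With $m$ inputs and a confined spectrum, control energy grows exponentially in $d/m$ [16]. Zolotarev numbers quantify how a wider spectrum weakens such bounds [3]. Our bound for shared features is of this known type. The balance that produces a square root in the exponent is familiar from Newman's rational approximation of $|x|$ [15].

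The closest upper estimate is that of Chen, Epperly, Meyer, Musco and Rao [6]. For a symmetric matrix and a Gaussian starting block, they bound the inverse block Krylov matrix with an exponent of order $(d/m)\log(1/\text{gap})$. We need a nonnormal matrix and an exponent that counts only the eigenvalues on one scale. We obtain it by taking determinants in classical tangential interpolation [1].

**Stability of random matrices.** For Gaussian ensembles, moving the whole spectrum into a half-plane is a large deviation of speed $d^2$ [4, 5]. We prove an upper bound for every right-rotation-invariant real ensemble, with explicit dependence on the spectral range. The proof uses the real Schur change of variables, as in [9].

## 3 Basic Setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *Gaussian matrix* has independent real standard normal entries. The constants $c,C>0$ may change between occurrences and are absolute unless stated otherwise. *With high probability* means with probability tending to one as the dimension grows, uniformly over the stated ranges of the other parameters.

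### 3.1 Linear–Quadratic Control Problem

Let $d\ge2$, $0<h\le1/2$ and $B\in\mathbb R^{d\times d}$. With independent standard Gaussian vectors $\eta_t$, a policy $H$ generates
$$
X_1=0,\qquad X_{t+1}=X_t+h(BX_t+\alpha_t)+\varepsilon\sqrt h\,\eta_t,\qquad\alpha_t=H(X_t).
$$
Its normalized objective is
$$
J_{T,\varepsilon}(H)=\frac1{T\varepsilon^2}\,\mathbb E_{\rm path}\sum_{t=1}^T\big(|X_t|^2+|\alpha_t|^2\big).
$$
Our main case is $B=I$. It combines the drift of the linear–quadratic example in [13] with the full actuation and additive noise of the semilinear example there.

### 3.2 The Two Policy Classes

An RFNN policy is obtained by clipping the readout
$$
b_j^{\rm out}+\sum_{k=1}^Nw_{k,j}\max\{A_{k,j}^\top x+b_{k,j},0\},\qquad j=1,\dots,d,
$$
to a fixed box that contains the origin in its interior. The output parameters are unrestricted. In the shared architecture, the pairs $(A_{k,j},b_{k,j})$ do not depend on $j$ and are i.i.d. in $k$. In the coordinate-specific architecture, they are i.i.d. in $(k,j)$. We denote either class by $\mathcal H_N$.

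### 3.3 Assumptions

**Assumption 3.1.** Each hidden weight is almost surely nonzero and has a rotation-invariant law. The hidden bias is independent of the weight, and is positive or negative with probability $1/2$ each.

This assumption is in force throughout. It covers isotropic Gaussian features and the Student-$t$ features of [11, 13].

## 4 Theory

### 4.1 Properties of RFNNs near the equilibrium

Call a feature *active* if its bias is positive. Let $\mathcal K_N$ be the space of $d\times d$ matrices whose $j$th row lies in the span of the active weights of coordinate $j$. Its dimension is at most $dN$. For a gain $K$, put
$$
\mathcal J(K)=h\sum_{t\ge0}\big(\|S^t\|_F^2+\|KS^t\|_F^2\big),\qquad S=I+h(B+K).
$$

**Proposition 4.1.** *For almost every feature draw,*
$$
J_N:=\lim_{T\to\infty}\lim_{\varepsilon\to0}\inf_{H\in\mathcal H_N}J_{T,\varepsilon}(H)=\inf_{K\in\mathcal K_N}\mathcal J(K)\in(0,\infty].
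$$

This defines $J_N^{\rm sh}$ and $J_N^{\rm cs}$. To estimate them, we use a measure of stability that behaves well under perturbation. For a square matrix $M$, set
$$\Sigma_h(M)=h\sum_{t\ge0}\|(I+hM)^t\|.$$
For $V\ge2$, we call $M$ *$V$-stable* if $\|M\|\le V$ and $\Sigma_h(M)\le V$.

**Lemma 4.2.**

(a) *If $\Sigma_h(M)\|E\|\le1/2$, then $\Sigma_h(M+E)\le2\Sigma_h(M)$.*

(b) *If $\|B\|\le2$ and $B+K$ is $V$-stable, then $\mathcal J(K)\le CdV^5$.*

(c) *If $V\ge2$, $\|M\|\le V$ and $h\sum_t|(I+hM)^tx|^2\le V|x|^2$ for all $x$, then $M$ is $3V^2$-stable.*

(d) *If $B=I$ and $\mathcal J(K)\le V<\infty$, then $V\ge d$, $\|K\|_F\le3V$, and $I+K$ is $48V^2$-stable.*

### 4.2 Lower bound

We first bound the probability that a single random gain is stable.

**Theorem 4.3.** *Let $K$ be a random real $d\times d$ matrix such that $KO$ has the law of $K$ for every $O\in SO(d)$. For $\ell\ge1$ and $R\ge e^\ell$,*
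$$
\mathbb P\Big(\|K\|<R,\ \operatorname{spec}K\subset\{\operatorname{Re}z<0,\ 1<|z|<e^\ell\}\Big)\le\exp\Big(-\frac{cd^2}{\ell}+Cd\log(dR)\Big).
$$

A covering argument turns this into a cost bound. Only the dimension and the symmetry of the class enter, so the bound covers both architectures and any other way of sharing features.

**Theorem 4.4.** *Let $B=I$ and $N\ge1$. Let $\mathcal K$ be a random linear subspace of $\mathbb R^{d\times d}$ of dimension at most $dN$, such that $\mathcal KO$ has the law of $\mathcal K$ for every $O\in SO(d)$. With probability at least $1-e^{-d}$,*
$$\inf_{K\in\mathcal K}\mathcal J(K)\ge e^{c\Lambda(N,h)}.$$

### 4.3 Upper bound

We quote the following special case of Theorems 1.6 and 1.7G of Banks, Garza-Vargas, Kulkarni and Srivastava [2].

**Theorem 4.5 ([2]).** *Let $U\ge n\ge16$, let $A\in\mathbb R^{n\times n}$ be deterministic with $1/2\le\|A\|\le U$, and let $G$ be Gaussian. With probability at least $1-C/n$, the eigenvalues of $A+G/(4\sqrt n)$ are at least $U^{-C}$ apart, and some eigenvector matrix has condition number at most $U^C$.*

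Our construction starts from a Gaussian matrix with graded rows. For an integer $q$ with $\sqrt n\le q\le n$, define
$$
r_k=e^{(n-k)/q},\qquad D_k=\frac{r_k}{\sqrt{k+q}},\qquad D=\operatorname{diag}(D_1,\dots,D_n),\qquad U=nr_0. \tag{4.1}
$$
The next result says that each eigenvalue of $DG$ interacts, in effect, with only $O(q)$ others.

**Proposition 4.6.** *Let $G$ be an $n\times n$ Gaussian matrix. With high probability, $\|DG\|\le U$, both conclusions of Theorem 4.5 hold for $DG$, and its eigenvalues satisfy $|\lambda_a|\le3r_0$ and*
$$
\max_a\sum_{a'\ne a}\log\Big(1+\frac{(1+|\lambda_a|)(1+|\lambda_{a'}|)}{|\lambda_a-\lambda_{a'}|^2}\Big)\le Cq. \tag{4.2}
$$

When $m$ measurements are available to all actuators, the exponent $q$ is divided by $m$.

**Proposition 4.7.** *Let $\beta\in[0,1]$, $hr_0\le e$ and $1\le m\le n$. Let $G'$ be an $m\times n$ Gaussian matrix independent of $G$. With high probability, there is $F\in\mathbb R^{n\times m}$ for which $\beta I+DG+FG'$ is $(Ue^{q/m})^C$-stable.*

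Coordinate-specific features provide no common measurements, but a policy can create them by amplifying $m$ state coordinates.

**Theorem 4.8.** *Let $\beta\in[0,1]$ and $1\le m\le d/2$. Let $\Gamma_1,\dots,\Gamma_d$ be independent $(m+1)\times d$ Gaussian matrices. With high probability, there is a matrix $K$ whose $j$th row lies in the row space of $\Gamma_j$ for every $j$, and for which $\beta I+K$ is $e^{C\Lambda(m,h)}$-stable.*

### 4.4 Comparison of the architectures

Combining the two bounds gives the main result.

**Theorem 4.9.** *Let $B=I$ and fix $\delta\in(0,1)$. Each of the following holds with high probability.*

(i) *If $N\le(2-\delta)d$, then $J_N^{\rm sh}=\infty$. If $N\ge(2+\delta)d$, then $d\le J_N^{\rm sh}\le4d$.*

(ii) *If $N\le(1-\delta)\log_2d$, then $J_N^{\rm cs}=\infty$.*

(iii) *If $N\ge(1+\delta)\log_2d$, then*
$$c\,\Lambda(N,h)\le\log J_N^{\rm cs}\le C_\delta\,\Lambda(N,h).$$

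By Theorems 4.4 and 4.9, the width needed for a coordinate-specific cost of $d^{O(1)}$ has the exact order
$$
\frac{d}{\log d\cdot\min\{\log d,\log(1/h)\}}.
$$
This is $d/\log d$ for a fixed step and $d/\log^2d$ for $h\le1/d$. At these widths the class is far from the optimal gain $K^\star$. Indeed, rotation invariance gives, in both architectures,
$$
\mathbb E\min_{K\in\mathcal K_N}\|K-K^\star\|_F^2\ge\Big(1-\frac N{2d}\Big)\|K^\star\|_F^2 .
$$

*Remark.* The bounds also apply to linear measurements. For Gaussian $G$, Theorem 4.4 with $N=1$ shows that every diagonal scaling of the rows of $G$, as in [10], costs at least $e^{c\sqrt d}$. Theorem 4.8 with $m=1$ shows that two measurements per actuator achieve $e^{C\sqrt d}$ when $h\le e^{-\sqrt d}$.

Finally, a separation persists on an open set of drift matrices.

**Proposition 4.10.** *Let $\|B-I\|\le1/2$ and put $\Lambda_0=\log d+\sqrt{d/N}$. Almost surely,*
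$$J_N^{\rm sh}\ge\tfrac16\big(4^{\lceil d/N\rceil-1}-1\big).$$
*If $N\ge(1+\delta)\log_2d$ and $h\le e^{-C_\delta\Lambda_0}$, then $J_N^{\rm cs}\le e^{C_\delta\Lambda_0}$ with high probability, simultaneously for all such $B$.*

## References

[1] J. A. Ball, I. Gohberg and L. Rodman, *Interpolation of Rational Matrix Functions*, Birkhäuser, 1990.

[2] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations, arXiv:2005.08930.

[3] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).

[4] G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, Counting equilibria of large complex systems by instability index, *Proc. Natl. Acad. Sci. USA* 118 (2021).

[5] G. Ben Arous and O. Zeitouni, Large deviations from the circular law, *ESAIM Probab. Stat.* 2 (1998).

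[6] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao, Does block size matter in randomized block Krylov low-rank approximation?, arXiv:2508.06486.

[7] J. P. Corfmat and A. S. Morse, Decentralized control of linear multivariable systems, *Automatica* 12 (1976).

[8] A. Edelman, Eigenvalues and condition numbers of random matrices, *SIAM J. Matrix Anal. Appl.* 9 (1988).

[9] A. Edelman, The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law, *J. Multivariate Anal.* 60 (1997).

[10] M. E. Fisher and A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, *Proc. Cambridge Philos. Soc.* 54 (1958).

[11] L. Gonon, Random feature neural networks learn Black–Scholes type PDEs without curse of dimensionality, *J. Mach. Learn. Res.* 24 (2023).

[12] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).

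[13] G. He, D. Filipović and L. Gonon, Random feature neural networks for stochastic optimal control, arXiv:2611.30804.

[14] S. Lanthaler and N. H. Nelsen, Error bounds for learning with vector-valued random features, *NeurIPS*, 2023.

[15] D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964).

[16] F. Pasqualetti, S. Zampieri and F. Bullo, Controllability metrics, limitations and algorithms for complex networks, *IEEE Trans. Control Netw. Syst.* 1 (2014).

[17] M. S. Ravi, J. Rosenthal and X. Wang, On decentralized dynamic pole placement and feedback stabilization, *IEEE Trans. Automat. Control* 40 (1995).

[18] X. Wang, Pole placement by static output feedback, *J. Math. Systems Estim. Control* 2 (1992).

[19] H. S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control* 6 (1968).

## Appendix A. Proofs

### A.1 Proof of Proposition 4.1

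Let $\mathcal J_T(K)$ be the objective of the unclipped linear policy $x\mapsto Kx$. It does not depend on $\varepsilon$, and it is a Cesàro mean of the partial sums of $\mathcal J(K)$. For $T\ge2$ it is continuous and coercive, and it increases to $\mathcal J$. Its sublevel sets are therefore compact and nested, so $\inf_{\mathcal K_N}\mathcal J_T\uparrow\inf_{\mathcal K_N}\mathcal J$. It remains to show that $\inf_HJ_{T,\varepsilon}(H)\to\inf_{\mathcal K_N}\mathcal J_T$ for fixed $T\ge2$.

On a ball about the origin that depends only on the features, the readouts are exactly the affine maps with linear part in $\mathcal K_N$. Given $K\in\mathcal K_N$, choose a policy that equals $Kx$ near the origin. It is globally Lipschitz, so dominated convergence gives $J_{T,\varepsilon}(H)\to\mathcal J_T(K)$.

Conversely, let $\varepsilon_i\to0$ and suppose that $J_{T,\varepsilon_i}(H_i)$ is bounded. Write the readout on the ball as $\varepsilon_iv_i+K_ix$. The cost at date 1 shows that $v_i$ is bounded. Along a subsequence $v_i\to v$, and $X_2/\varepsilon_i\to hv+\sqrt h\,\eta_1$.

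If $K_i$ were unbounded, then along a further subsequence $\|K_i\|\to\infty$ and $K_i/\|K_i\|$ would have a nonzero limit. This would give $|\alpha_2|/\varepsilon_i\to\infty$ almost surely, contradicting Fatou's lemma. Hence we may assume $K_i\to K\in\mathcal K_N$.

The rescaled trajectories now converge almost surely to those of the policy $v+Kx$ with unit noise. The intercept only adds deterministic means to the centered states and actions. Fatou's lemma therefore bounds the limiting cost below by $\mathcal J_T(K)$. ∎

### A.2 Proof of Lemma 4.2

Write $S=I+hM$, with $M=B+K$ in (b) and (d).

(a) Expanding $(S+hE)^t$ by the number of factors $E$ gives $\Sigma_h(M+E)\le\sum_{k\ge0}\Sigma_h(M)^{k+1}\|E\|^k$.

(b) The identity $S^t=I+hM\sum_{s<t}S^s$ gives $\|S^t\|\le1+V^2$. Hence $\mathcal J(K)\le d\,(1+(V+2)^2)(1+V^2)V$.

(c) Put $p(x)=h\sum_t|S^tx|^2$. Then $p(Sx)=p(x)-h|x|^2\le(1-h/V)p(x)$. Also
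$$|x|^2=\sum_t\big(|S^tx|^2-|S^{t+1}x|^2\big)\le2Vp(x).$$
Thus $\|S^t\|\le\sqrt2\,V(1-h/V)^{t/2}$, and summing gives the claim.

(d) The same telescoping gives
$$d\le-2h\sum_t\langle S^t,(I+K)S^t\rangle_F\le\mathcal J(K).$$
Applied to $KS^{t+1}=KS^t(I+hM)$, it gives $\|K\|_F^2\le2(1+\|K\|)V$, so $\|K\|_F\le3V$. Now apply (c) with $4V$ in place of $V$. ∎

### A.3 Proof of Theorem 4.3

The event is open. By adding an independent Gaussian matrix with vanishing variance, we may assume that $K$ has a continuous density $f$ with $f(KO)=f(K)$.

*Step 1: rotating the Schur blocks.* Let $\mathcal T$ be the space of real block upper triangular matrices with $2\times2$ diagonal blocks $Z_1,\dots,Z_{\lfloor d/2\rfloor}$, followed by one scalar block if $d$ is odd. For $Y\in\mathcal T$, let $\Delta(Y)$ be the product of $|\lambda-\lambda'|$ over unordered pairs of eigenvalues in different blocks.

We parameterize a matrix together with an invariant flag of this type by $QYQ^\top$, with $Q\in O(d)$ taken modulo block diagonal matrices. The Jacobian is a constant times $\Delta(Y)$. Indeed, modulo $\mathcal T$, the differential in $Q$ is block triangular, with diagonal maps $\Omega\mapsto\Omega Z_a-Z_{a'}\Omega$ for $a<a'$.

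A matrix with distinct eigenvalues has at most $d!$ such flags. Put $d\mathfrak m=c_df(QYQ^\top)\,dQ\,dY$, with $c_d$ the constant in the Jacobian. The area formula gives $\int\Delta\,d\mathfrak m\le d!$.

Let $\mathcal G\subset\mathcal T$ consist of the matrices in the event of the theorem whose real eigenvalues are paired consecutively in order of modulus, the last one being left over if $d$ is odd. Almost every matrix in the event has a representation with $Y\in\mathcal G$. The probability is therefore at most $\int_{\mathcal G}\Delta\,d\mathfrak m$.

Let $O$ be block diagonal with independent uniform $SO(2)$ blocks, and with last entry $1$ if $d$ is odd. The map $Y\mapsto YO$ preserves Lebesgue measure on $\mathcal T$. It also preserves $f(QYQ^\top)$, because $QYOQ^\top=(QYQ^\top)(QOQ^\top)$. Hence $\bar\Delta(Y):=\mathbb E_O\Delta(YO)$ has the same $\mathfrak m$-integral as $\Delta$, and the probability is at most
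$$
d!\,\sup_{Y\in\mathcal G}\Delta(Y)/\bar\Delta(Y). \tag{A.1}
$$

Fix $Y\in\mathcal G$, with eigenvalues $e^{s_j+\mathrm i\theta_j}$. Let $\Phi$ be the sum of $\max(s_i,s_j)$ over unordered pairs in different blocks.

*Step 2: a lower bound on $\bar\Delta$.* Each $2\times2$ block has determinant $\gamma_a^2$ with $\gamma_a>1$. After a uniform rotation, its trace has the law of $\tau_a\cos\phi$, where $\phi$ is uniform and
$$\tau_a^2=\|Z_a\|_F^2+2\det Z_a\in[4\gamma_a^2,4R^2].$$
The trace thus has density at least $1/(2\pi R)$ on $[-2\gamma_a,2\gamma_a]$.

When the trace is $2\gamma_a\cos\vartheta_a$, the eigenvalues are $\gamma_ae^{\pm\mathrm i\vartheta_a}$. On this range, the law of $\vartheta_a$ dominates the measure $R^{-1}\sin\vartheta\,d\vartheta/\pi$ on $[0,\pi]$. For uniform $\vartheta$ we have
$$\mathbb E\log\sin\vartheta=-\log2,\qquad\mathbb E\log\big|(z-\gamma e^{\mathrm i\vartheta})(z-\gamma e^{-\mathrm i\vartheta})\big|=2\log\max(|z|,\gamma).$$
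Replacing the moduli in each block by $\gamma_a$ changes the $s_j$ by at most $\ell$ in total, because the real eigenvalues are paired consecutively. Jensen's inequality gives
$$
\log\bar\Delta(Y)\ge\Phi-d\ell-d\log(2R). \tag{A.2}
$$

*Step 3: an upper bound on $\Delta$.* Put $\omega_{ij}=e^{-|s_i-s_j|+\mathrm i(\theta_i-\theta_j)}$ and $\rho=1-1/d$. Then $\log\Delta(Y)-\Phi$ is the sum of $\log|1-\omega_{ij}|$ over unordered pairs in different blocks. For $|\omega|\le1$ we have $\rho|1-\omega|^2\le|1-\rho\omega|^2$ and $|1-\rho\omega|\ge1/d$. Hence
$$
\log\Delta(Y)-\Phi\le\frac12\sum_{i,j}\log|1-\rho\omega_{ij}|+Cd\log d=-\frac12\sum_{k\ge1}\frac{\rho^k}kI_k+Cd\log d,
$$
where
$$
I_k=\sum_{i,j}e^{-k|s_i-s_j|}\cos k(\theta_i-\theta_j)=2k\int_0^\infty\Big|\sum_je^{\mathrm ik\theta_j}e^{-k(u-s_j)}\mathbf 1_{u>s_j}\Big|^2du\ge0 .
$$
Integrate the inner sum against the function equal to $1$ on $[0,\ell]$ and to $2e^{-k(u-\ell)}$ for $u>\ell$. The result is $k^{-1}\sum_je^{\mathrm ik\theta_j}$, and the test function has squared $L^2$ norm $\ell+2/k$. By Cauchy–Schwarz,
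$$I_k\ge\frac2{k\ell+2}\Big|\sum_je^{\mathrm ik\theta_j}\Big|^2.$$

If $\cos\theta\le0$, then $-2\cos\theta-\cos2\theta\ge1$. So $|\sum_je^{\mathrm ik\theta_j}|\ge d/3$ for $k=1$ or $k=2$. It follows that $\log\Delta(Y)\le\Phi-cd^2/\ell+Cd\log d$. Combining this with (A.1), (A.2) and $\ell\le\log R$ proves the theorem. ∎

### A.4 Proof of Theorem 4.4

We may condition on $\mathcal K$ and replace it by $\mathcal KO$, with $O$ uniform on $SO(d)$. Let $V=e^{c_0\Lambda(N,h)}$, where $c_0\le1/2$ will be chosen small. If $V\le d$, Lemma 4.2(d) gives the claim, so assume $V>d$.

Take a $1/(96V^2)$-net of $\{K\in\mathcal K:\|K\|_F\le3V\}$ with at most $V^{CdN}$ points. Suppose $\mathcal J(KO)\le V$ for some $K\in\mathcal K$. By Lemma 4.2(d) and (a), some net point $K'$ has $\Sigma_h(I+K'O)<\infty$. Every eigenvalue $\lambda$ of $K'O$ then satisfies $|1+h+h\lambda|<1$, so $\operatorname{Re}\lambda<-1$ and $|\lambda|<3/h$.

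Apply Theorem 4.3 with $R=4V$ and
$$\ell=\min\{\log(4V),\log(3/h)\}\le3\min\{\log V,\log(1/h)\}.$$
The union bound gives probability at most $\exp(C_1dN\log V-c_1d^2/\ell)$.

Since $\log d<\log V\le\Lambda(N,h)/2$, we have
$$\log V\le4c_0\max\Big\{\sqrt{d/N},\ \frac d{N\log(1/h)}\Big\}.$$
Whichever term is larger, $N\ell\log V\le24c_0d$. For small $c_0$, the probability is therefore at most $\exp(-2dN\log V)\le e^{-d}$. ∎

### A.5 Proof of Proposition 4.6

Note that $\log U\le2q$, and that $\|DG\|\le3r_0\sqrt n\le U$ with high probability. Since $D_k^2\ge1/(2n)$, the matrix $DG$ has the law of $A+G_1/(4\sqrt n)$, where $A=(D^2-I/(16n))^{1/2}G_2$ and $G_1,G_2$ are independent Gaussian matrices. With high probability $1/2\le\|A\|\le U$, so Theorem 4.5 applies.

*Step 1: trailing blocks.* For $0\le k<n$, let $E_k$ be the principal submatrix of $D^{1/2}GD^{1/2}$ on the indices greater than $k$. We have
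$$\max_{j>k}D_j\le r_k/\sqrt q,\qquad\sum_{j>k}D_j\le r_k\sqrt q .$$
Gordon's inequality $\mathbb E\|PGP\|\le2\|P\|\|P\|_F$ [12] gives $\mathbb E\|E_k\|\le2r_k$. Also $\mathbb E\|E_k\|_F\le r_k\sqrt q$ and $\operatorname{Var}(\operatorname{tr}E_k)\le r_k^2$. Both norms are $r_k/\sqrt q$-Lipschitz functions of $G$. By Gaussian concentration, with probability at least $1-4ne^{-q/2}$,
$$
\|E_k\|\le3r_k,\qquad\|E_k\|_F\le2r_k\sqrt q,\qquad|\operatorname{tr}E_k|\le r_kq\qquad\text{for all }k. \tag{A.3}
$$

Since $DG$ is similar to $E_0$, this gives $|\lambda_a|\le3r_0$. For $|x|\le1/2$ we have $\log|1-x|\ge-\operatorname{Re}x-|x|^2$. Together with Schur's inequality, this shows that on (A.3),
$$
|\det(I-E_k/z)|\ge e^{-q}\qquad\text{whenever }|z|\ge6r_k. \tag{A.4}
$$

*Step 2: an upper bound on the characteristic polynomial.* Fix $z$ with $|z|\le4r_0$. Let $k$ be the least index in $\{1,\dots,n-1\}$ with $6r_k\le|z|$, or let $k=n$ if there is none. On the disc $|w-z|\le(1+|z|)/4$ we have $|w|\le22r_k$, and also $|w|\ge r_k$ if $k<n$. Thus
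$$
\psi(w)=\frac{\det(w-DG)}{w^{n-k}\sqrt{k!}\,D_1\cdots D_k}
$$
is holomorphic on the disc.

Distinct principal minors of $G$ are orthogonal in $L^2$. Writing $e_i$ for the elementary symmetric polynomials, we obtain
$$
\mathbb E|\det(w-DG)|^2=\sum_{i=0}^n|w|^{2(n-i)}i!\,e_i(D_1^2,\dots,D_n^2)\le e^q\sum_{i=0}^n|w|^{2(n-i)}\prod_{j\le i}\frac{jr_j^2}{j+q}.
$$
The inequality uses $D_{j+l}^2\le e^{-2l/q}D_j^2$ and the partition generating function $\prod_{l\ge1}(1-e^{-2l/q})^{-1}\le e^{\pi^2q/12}$.

For $i>k$, the $i$th term of the last sum is at most the $k$th. For $i=k-p$, their ratio is at most
$$22^{2p}e^{-p(p-1)/q}\binom{p+q}p\le2^q(2\cdot22^2)^pe^{-p(p-1)/q}\le e^{Cq}.$$
Hence $\mathbb E|\psi(w)|^2\le e^{Cq}$ on the disc.

*Step 3: a lower bound at the center.* Let $G_{[k]}$ be the leading $k\times k$ block of $G$. Taking a Schur complement gives
$$|\psi(z)|=|\det(I-E_k/z)|\,W,\qquad W=|\det(\Xi-G_{[k]})|/\sqrt{k!},$$
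where $\Xi$ is a complex matrix independent of $G_{[k]}$. The first factor is $1$ when $k=n$.

Write $|\det(\Xi-G_{[k]})|$ as the product of the distances of its rows from the spans of the preceding rows. Conditionally, these distances have the form $|\Pi(g-\xi)|$. Here $g$ is a real standard Gaussian vector, $\xi$ is fixed, and $\Pi$ is a complex orthogonal projection of rank $j=k,k-1,\dots,1$. The matrix $\operatorname{Re}\Pi$ has trace $j$ and spectrum in $[0,1]$. The Gaussian integral below is largest when $\xi=0$, so
$$\mathbb E\,e^{-t|\Pi(g-\xi)|^2}\le\det(I+2t\operatorname{Re}\Pi)^{-1/2}\le(1+2t)^{-j/2}.$$
Negative moments are therefore bounded by those of a $\chi_j^2$ variable. This gives
$$\mathbb EW^{-1/2}\le\prod_{j\le k}\mathbb E(\chi_j^2/j)^{-1/4}\le\prod_{j\le k}(1+C/j)\le e^{Cq}.$$

*Step 4: counting eigenvalues.* By Jensen's formula,
$$
\mathcal N(z):=\sum_a\log^+\frac{1+|z|}{4|z-\lambda_a|}
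$$
is the mean of $\log|\psi|$ on the boundary of the disc, minus $\log|\psi(z)|$. Steps 2 and 3, (A.4) and Markov's inequality give
$$\mathbb P\big(\text{(A.3) holds and }\mathcal N(z)>Cq+3t\big)\le2e^{-t}.$$

Take a net of $\{|z|\le4r_0\}$ whose mesh is smaller than both $1/100$ and the gap bound $U^{-C}$. It has at most $e^{Cq}$ points, so with high probability $\mathcal N\le Cq$ at all of them. Put $\rho_a=1+|\lambda_a|$. The net point $z$ nearest to $\lambda_a$ satisfies $|z-\lambda_{a'}|\le2|\lambda_a-\lambda_{a'}|$ for $a'\ne a$. Consequently
$$
\sum_{a'\ne a}\log^+\frac{\rho_a}{10|\lambda_a-\lambda_{a'}|}\le Cq\qquad\text{for all }a.
$$

Thus at most $Cq$ eigenvalues lie within $\rho_a/20$ of $\lambda_a$, and they contribute at most $Cq$ to (4.2). By covering, each set $\{2^i\le1+|\lambda|<2^{i+1}\}$ contains at most $Cq$ eigenvalues.

Every remaining $a'$ has $|\lambda_a-\lambda_{a'}|\ge\max(\rho_a,\rho_{a'})/21$, and so contributes at most $C\min(\rho_a/\rho_{a'},\rho_{a'}/\rho_a)$. Summing over the dyadic sets proves (4.2). ∎

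### A.6 Proof of Proposition 4.7

Condition on a matrix $G$ that satisfies Proposition 4.6. Put $M=\beta I+DG$ and $V=Ue^{q/m}$. Let $\bar a$ be the index of $\overline{\lambda_a}$. Choose unit eigenvectors with $v_{\bar a}=\overline{v_a}$. The matrix with these columns has an inverse of norm at most $U^C$. Set $g_a=G'v_a$. With high probability, $\|G'\|\le3\sqrt n$.

*Step 1: Blaschke factors.* The eigenvalues $z_a=1+h(\beta+\lambda_a)$ of $I+hM$ have modulus at most $10$. Choose $\varrho\in[1-h/2,1-h/4]$ at distance at least $h/(10n)$ from every $|z_a|$. For $a\in\mathcal U:=\{a:|z_a|>\varrho\}$, define
$$w_a=\varrho/z_a,\qquad\varphi_a(w)=\frac{w-w_a}{1-\overline{w_a}w}.$$
Then $0<|z_a|^2-\varrho^2\le Ch(1+|\lambda_a|)$, and
$$
|\varphi_{a'}(w_a)|^{-2}=1+\frac{(|z_a|^2-\varrho^2)(|z_{a'}|^2-\varrho^2)}{\varrho^2h^2|\lambda_a-\lambda_{a'}|^2}.
$$
By (4.2) and the gap bound,
$$
\prod_{a'\in\mathcal U\setminus\{a\}}|\varphi_{a'}(w_a)|\ge e^{-Cq},\qquad|\varphi_{a'}(w_a)|\ge U^{-C}\quad(a'\ne a). \tag{A.5}
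$$

*Step 2: interpolation.* Fix $a\in\mathcal U$ and start from $\Theta(w)=I_m$. For each $a'\in\mathcal U\setminus\{a,\bar a\}$ in turn, multiply $\Theta$ on the right by $I-\Pi+\varphi_{a'}\Pi$. Here $\Pi$ is a rank-one orthogonal projection whose range contains $(g_{a'}^\top\Theta(w_{a'}))^*$.

The resulting function is holomorphic on the closed unit disc and unitary on the circle. It satisfies $g_{a'}^\top\Theta(w_{a'})=0$ for all these $a'$, and $\det\Theta=\prod_{a'}\varphi_{a'}$. Since $\|\Theta(w_a)\|\ge|\det\Theta(w_a)|^{1/m}$, (A.5) gives a unit vector $\zeta$ for which
$$y:=\Theta(w_a)\zeta\quad\text{satisfies}\quad|y|\ge e^{-Cq/m}.$$

The vector $y$ depends on $G'$ only through its restriction to the span of $\{v_{a'}:a'\ne a,\bar a\}$. This span is closed under conjugation, and $v_a$ is at distance at least $U^{-C}$ from it. Conditionally on that restriction, the real or the imaginary part of $g_a^\top y$ is Gaussian with standard deviation at least $U^{-C}|y|$. Thus $|g_a^\top y|\ge V^{-C}$ with probability at least $1-Cn^{-2}$. With high probability this holds for all $a\in\mathcal U$.

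Define
$$
f_a(w)=\frac{\Theta(w)\zeta}{g_a^\top y}\cdot\frac{\varphi_{\bar a}(w)}{\varphi_{\bar a}(w_a)}\cdot\frac{1-|w_a|^2}{1-\overline{w_a}w},
$$
omitting the middle factor if $\bar a=a$. The last factor has Hardy norm $(1-|w_a|^2)^{1/2}\le C\sqrt{hU}$. Hence
$$
g_{a'}^\top f_a(w_{a'})=\mathbf 1_{a=a'}\quad(a'\in\mathcal U),\qquad\|f_a\|_{H^2}\le V^C\sqrt h. \tag{A.6}
$$

*Step 3: an open-loop control.* Consider the dual system
$$\xi_{t+1}=\xi_t+h(M^\top\xi_t+G'^\top u_t),$$
started from a real unit vector $\xi_0$. Write $u_t=\varrho^t\tilde u_t$ and $x_a(t)=\varrho^{-t}v_a^\top\xi_t$. Then
$$x_a(t+1)=(z_a/\varrho)x_a(t)+(h/\varrho)g_a^\top\tilde u_t .$$
Choose the input by $\sum_t\tilde u_tw^t=-h^{-1}\sum_{a\in\mathcal U}z_ax_a(0)f_a(w)$. By (A.6), we have $h\sum_t|\tilde u_t|^2\le V^C$ and
$$x_a(t)=-\frac h\varrho\sum_{s\ge t}w_a^{s+1-t}g_a^\top\tilde u_s\qquad(a\in\mathcal U).$$

For $a\notin\mathcal U$, solve the recursion forward. In both cases, the geometric ratio has modulus at most $1-ch/n$. Young's inequality gives
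$$\|x_a\|_{\ell^2}\le C\sqrt{n/h}+Cn|g_a|\,\|\tilde u\|_{\ell^2}.$$
It follows that $h\sum_t(|\xi_t|^2+|u_t|^2)\le V^C$. Taking real parts gives a real control with the same bound.

*Step 4: feedback.* The cost in Step 3 is finite from every initial state. By standard linear–quadratic theory, its minimum is $\xi_0^\top P\xi_0$ for a matrix $0\preceq P\preceq V^CI$. The minimum is attained by $u_t=F^\top\xi_t$, where
$$F^\top=-(I+hG'PG'^\top)^{-1}G'P(I+hM^\top).$$
Thus $\|F\|\le V^C$, and Lemma 4.2(c) shows that $M^\top+G'^\top F^\top$ is $V^C$-stable. So is its transpose. ∎

### A.7 Proof of Theorem 4.8

Set
$$n=d-m,\qquad\ell=\max\big\{1,\min\{\sqrt{n/m},\log(1/h)\}\big\},\qquad q=\lceil n/\ell\rceil.$$
Then $\sqrt n\le q\le n$ and $hr_0\le e$. Moreover, $V:=Ue^{q/m}$ satisfies $d/2\le V\le e^{C\Lambda(m,h)}$.

*Step 1: available rows.* Split $\Gamma_j=(\Gamma_j',\Gamma_j'')$ into its first $n$ and last $m$ columns. Choose a unit vector $p_j$ with $p_j^\top\Gamma_j''=0$, as a function of $\Gamma_j''$ alone. The row space of $\Gamma_j$ contains $(p_j^\top\Gamma_j',0)$, and the rows $p_j^\top\Gamma_j'$ are independent standard Gaussian vectors. Let $G$ consist of the first $n$ of these rows and $G'$ of the last $m$.

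Let $(R_j,I_m)$ be the row reduction of the first $m$ rows of $\Gamma_j$. The row space then also contains $(fR_j,f)$ for every row vector $f\in\mathbb R^m$. An $m\times m$ Gaussian matrix has least singular value below $s$ with probability at most $C\sqrt m\,s$ [8]. Taking $s=d^{-3}$ shows that $\max_j\|R_j\|\le d^4$ with high probability.

*Step 2: a target closed loop.* Take $F$ from Proposition 4.7, put $M=\beta I+DG$, and recall from its proof that $\|F\|,\|G'\|\le V^C$. Consider
$$
\begin{pmatrix}I&-F\\0&I\end{pmatrix}\begin{pmatrix}M+FG'&0\\G'&-I\end{pmatrix}\begin{pmatrix}I&F\\0&I\end{pmatrix}=\beta I+\begin{pmatrix}DG&F_1\\G'&F_2\end{pmatrix}, \tag{A.7}
$$
where $F_1=MF+F$ and $F_2=G'F-(1+\beta)I$. Since $\Sigma_h(-I)=1$, the middle factor has $\Sigma_h$ at most $1+(1+\|G'\|)\Sigma_h(M+FG')$. The matrix (A.7) is therefore $V^C$-stable.

*Step 3: amplification.* Multiply the $j$th row of $\binom{F_1}{F_2}$ on the right by $R_j$, for each $j$, and call the resulting matrix $\binom{\Delta_1}{\Delta_2}$. Its norm is at most $V^C$. By Step 1, for every $L\ge1$, the matrix
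$$
K=\begin{pmatrix}DG+\Delta_1/L&F_1/L\\LG'+\Delta_2&F_2\end{pmatrix}
$$
has its rows in the required spaces. With $Q=\operatorname{diag}(I_n,LI_m)$,
$$
Q^{-1}(\beta I+K)Q=\beta I+\begin{pmatrix}DG&F_1\\G'&F_2\end{pmatrix}+\frac1L\begin{pmatrix}\Delta_1&0\\\Delta_2&0\end{pmatrix}.
$$
Take $L$ to be a sufficiently large fixed power of $V$. By Lemma 4.2(a), the right-hand side is $V^C$-stable. Undoing the similarity costs a factor of at most $L$. ∎

### A.8 Proof of Theorem 4.9

If $K$ is singular, then $S$ has the eigenvalue $1+h$ and $\mathcal J(K)=\infty$. Let $\nu_j\sim\operatorname{Bin}(N,1/2)$ be the number of active features of coordinate $j$.

(i) Here all $\nu_j$ equal one number $\nu$. If $\nu<d$, every $K\in\mathcal K_N$ is singular. If $\nu\ge d$, then almost surely $\mathcal K_N=\mathbb R^{d\times d}$, and
$$d\le J_N^{\rm sh}\le\mathcal J(-2I)=\frac{5d}{2-h}\le4d.$$
Binomial concentration gives both claims.

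(ii) If some $\nu_j=0$, every $K\in\mathcal K_N$ has a zero row. This fails to happen with probability $(1-2^{-N})^d\le\exp(-d^\delta)$.

(iii) The lower bound is Theorem 4.4. For the upper bound, let $\mathsf H$ be the binary entropy in bits, and choose $\kappa\in(0,1/2)$ with $(1+\delta)(1-\mathsf H(\kappa))>1$. Then
$$\mathbb P\big(\min_j\nu_j\le\kappa N\big)\le d\,2^{-N(1-\mathsf H(\kappa))}\to0 .$$
With high probability, every coordinate therefore has at least $m+1$ active features, where $m=\min\{\lfloor\kappa N\rfloor,\lfloor d/2\rfloor\}$.

Given the biases, the directions of these features are independent and uniform. Their spans thus have the law of the row spaces in Theorem 4.8. Apply that theorem with $\beta=1$, and then use Lemma 4.2(b) and $\Lambda(m,h)\le C_\delta\Lambda(N,h)$. ∎

### A.9 Proof of Proposition 4.10

Let $K$ be a shared gain of finite cost, and put $E=B-I$ and $p=\lceil d/N\rceil-1$. Since $\operatorname{rank}K\le N$ and $pN<d$, there is a unit vector $x$ with $KE^ix=0$ for $0\le i<p$. Hence $|(E+K)^px|=|E^px|\le2^{-p}$.

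On the other hand,
$$-(E+K)^{-1}=h\sum_{t\ge0}(1+h)^{-t-1}S^t$$
is a convex combination of powers of $S$, and so is its $p$th power. Therefore $\sup_t\|S^t\|\ge2^p$. For every $y$ we have $|Sy|^2-|y|^2\le6h(|y|^2+|Ky|^2)$, which gives $\|S^t\|^2\le1+6\mathcal J(K)$. This proves the first bound.

For the second bound, note that $\Lambda(N,h')\le2\Lambda_0$ whenever $h'\le e^{-\Lambda_0}$. Repeat the proof of Theorem 4.9(iii) with $\beta=0$. It gives $V=e^{C'_\delta\Lambda_0}$ such that, for each such $h'$, with high probability some $K\in\mathcal K_N$ is $V$-stable at step $h'$.

Choose $h'=3Vh$, which is admissible if $C_\delta$ is large. Then
$$\Sigma_h(3VK)=\frac{\Sigma_{h'}(K)}{3V}\le\frac13 .$$
Since $\|B\|\le3/2$, Lemma 4.2(a) gives $\Sigma_h(B+3VK)\le2/3$ for every $B$ under consideration. Lemma 4.2(b) completes the proof. ∎
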